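# The Oracle Complexity of Wasserstein Distributionally Robust Optimization at Every Reference Distribution: Volume Expansion and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust optimization (DRO) with quadratic transport cost and a general convex Lipschitz loss given by a first-order oracle. The adversary then faces a nonconcave problem in many dimensions. For every reference distribution with finite variance, we show that the oracle complexity is determined by the factor by which a worst-case transport map can expand volume on a non-negligible part of the distribution. A stochastic gradient scheme attains a fixed power of this factor. Every randomized algorithm needs another fixed power of it, after a polynomial change in the accuracy. For log-concave references, the logarithm of the factor is equivalent to the largest gain of entropy within the uncertainty region. When that gain is bounded, the robust problem needs $O(\varepsilon^{-2})$ samples and $\varepsilon^{-2-o(1)}$ oracle calls in any dimension, nearly as few as the non-robust problem.

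## 1. Introduction.

This paper concerns the computational cost of passing from the stochastic program $\min_{\beta\in B}E_{P_0}[\ell(\beta,X)]$ to its robust counterpart

$$\min_{\beta\in B}R(\beta),\qquad R(\beta):=\sup_{P\in\mathcal U_\delta(P_0)}E_P[\ell(\beta,X)].\tag{1}$$

Here $X\in\mathbb R^d$, and $\mathcal U_\delta(P_0)$ is the set of laws of all $X'$ that can be coupled with $X\sim P_0$ so that $E\|X'-X\|^2\le\delta$. The loss is convex in each argument and may be nonsmooth. A leading example is the recourse cost of a two-stage linear program with uncertain constraints.

Blanchet, Murthy and Zhang [5] set out to solve (1) at a cost comparable to that of non-robust stochastic gradient descent. They achieved this for losses of the form $\ell(\beta^Tx)$. In that case the worst-case distribution moves mass along straight lines, so the adversary solves a one-dimensional problem. For smooth losses and small $\delta$, bisection suffices.

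Other tractable cases also rest on special structure in the loss. Further linear prediction models are treated in [20]. The method of [21] needs a smooth loss and a multiplier large enough to make the inner problem concave. The methods of [9, 15] need an explicit list of concave pieces. Entropic smoothing [1, 14, 23] replaces the inner maximum by a high-dimensional integral, which must still be evaluated. Two-stage linear programs are NP-hard in general [12].

We place no such structure on the loss, and ask how the cost depends on $P_0$ and $\delta$.

**The quantity that determines the cost.** For a convex loss, the adversary's optimal map has the form $x\mapsto x+\nabla\Psi(x)$ with $\Psi$ convex, so it expands volume. The *expansion index* $\mathcal J_\delta(\eta)$ is the largest log-Jacobian that such a map can have on a set of probability $\eta$, subject to moving that set by at most $\sqrt\delta$ and being smooth at resolution $\eta$. Its definition involves neither the loss nor an algorithm.

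**The contributions in more detail.** Our main result, Corollary 1, says that for every $P_0$ with finite variance,

$$\log(\text{oracle complexity of (1)})\asymp\mathcal J_\delta .$$

The equivalence allows universal constant factors, additive logarithms, and polynomial changes of accuracy. The distribution may be discrete, singular or multimodal. One algorithm gives the upper bound, using only samples from $P_0$ and a bound on the index. The lower bound holds even for algorithms that know $P_0$ exactly.

Our second result evaluates the index for every log-concave density. With $h$ denoting differential entropy, the index is equivalent to

$$\mathcal E(\delta):=\sup_{P\in\mathcal U_\delta(P_0)}h(P)-h(P_0).\tag{2}$$

So the price of robustness is exponential in the entropy that the adversary can add. For example, at $\delta=1$ the exponent has order $d^{1/2}$ for the standard Gaussian, and order $d^{2/3}$ for the uniform law on a cube with the same covariance. We are not aware of an earlier characterization of the complexity of (1) for each individual reference distribution.

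Several tools come from earlier work. The search linearizes the convex term, as in difference-of-convex programming [18]. Its analysis uses the entropic transform of [1, 23], a regularization in the style of Lasry and Lions [13], and a version of the Wills functional [22]. That random data make near-ties rare is a theme of smoothed analysis [2]. The lower bound hides affine pieces from the oracle, as in [8], and draws them from a Poisson process of the kind used for max-stable fields [11]. The analogy between entropy and parallel volume goes back to [10].

**Organization of the paper.** Section 2 states the structural results and Section 3 the complexity bounds. Section 4 gives examples. Proofs are in Section 5, except for two technical lemmas proved in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb I$ for the identity, $\mathbb B^j$ for the unit ball of $\mathbb R^j$, and $|\cdot|$ for volume. The vector $U_\tau$ has law $N(0,\tau\mathbb I)$ and density $\varphi_\tau$. Throughout, $X\sim P_0$, $\delta>0$, and

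$$\sigma^2:=E\|X-EX\|^2<\infty,\qquad \bar d:=d+\sigma/\sqrt\delta .$$

The letters $c,C$ denote positive universal constants, which may change between occurrences.

## 2. Dual reformulation and volume expansion.

### 2.1. Dual reformulation.

**Assumption 1.** The set $B$ is a compact convex subset of a Euclidean space, with diameter at most $D$. The loss is continuous, convex in each argument, and $L$-Lipschitz in $x$. An oracle call at $(\beta,x)$ returns $\ell(\beta,x)$ and Borel selections of subgradients $\nabla_\beta\ell$ and $\nabla_x\ell$.

**Assumption 2.** For some $\chi\ge1$ and $M>0$,

$$\inf_{\beta\in B}E\|\nabla_x\ell(\beta,X)\|^2\ge \frac{L^2}{\chi^2},\qquad E\sup_{\beta\in B,\ \|w\|\le\chi\sqrt\delta}\|\nabla_\beta\ell(\beta,X+w)\|^2\le M^2 .$$

The first inequality plays the role of the non-degeneracy condition in [5]. Using the scaling of the multiplier proposed there, put

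$$\ell_{rob}(\beta,\lambda;x):=\sup_w\big\{\ell(\beta,x+w)-\lambda\delta^{-1/2}(\|w\|^2-\delta)\big\}.$$

This function is jointly convex in $(\beta,\lambda)$.

**Proposition 1.** Under Assumptions 1 and 2, $R(\beta)$ is the minimum of $E[\ell_{rob}(\beta,\lambda;X)]$ over $\lambda\in[L/(2\chi),L/2]$.

For $\lambda$ in this interval, set $t=\sqrt\delta/(2\lambda)$ and $g=t\,\ell(\beta,\cdot)$. Then $g$ is convex and $s$-Lipschitz with $s:=\chi\sqrt\delta$, and the adversary must compute

$$\Phi(x):=\max_wF_x(w),\qquad F_x(w):=g(x+w)-\tfrac12\|w\|^2 .\tag{3}$$

Fix a Borel selection $w_*=w_*(x)$ of maximizers, and write $y_*=x+w_*$. We show in Section 5.1 that $\Phi$ is convex and that $w_*\in\partial\Phi(x)$.

### 2.2. The expansion index.

For $\eta\in(0,1)$, call a $C^2$ function $\Psi$ *$\eta$-regular* if $0\preceq\nabla^2\Psi\preceq\mathbb I/\eta$ and $\nabla^2\Psi$ is Lipschitz with constant $1/(\eta\sqrt\delta)$.

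**Definition.** The index $\mathcal J_\delta(\eta)$ is the supremum of all $k$ for which some $\eta$-regular $\Psi$ satisfies

$$P_0\Big(\|\nabla\Psi(X)\|\le\sqrt\delta,\ \ \log\det\big(\mathbb I+\nabla^2\Psi(X)\big)\ge k\Big)\ge\eta .$$

The index is nonincreasing in $\eta$ and lies between $0$ and $d\log(1+1/\eta)$. We also use the mean expansion

$$\mathcal V(r):=\sup_\Psi E\big[\det(\mathbb I+\nabla^2\Psi(X))\,\mathbf 1\{\|\nabla\Psi(X)\|\le r\}\big],$$

where the supremum runs over all convex $C^2$ functions. Markov's inequality gives

$$\mathcal J_\delta(\eta)\le\log\mathcal V(\sqrt\delta)+\log(1/\eta).\tag{4}$$

### 2.3. Structure of the near-optimal displacements.

Let $\bar g(y):=\min_x\{\Phi(x)+\frac12\|y-x\|^2\}$ be the Moreau envelope of $\Phi$. Define

$$\psi_x(u):=\bar g(y_*+u)-\bar g(y_*)-w_*^Tu,$$

$$Z_\tau(x):=E\,e^{\psi_x(U_\tau)/\tau},\qquad k_\tau(x):=\frac{E\,\psi_x(U_\tau)}{\tau}.$$

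The number $Z_\tau(x)$ bounds the Gibbs mass of (3) at temperature $\tau$, relative to the mass of one Gaussian. The number $k_\tau(x)$ measures how many directions are strongly curved near the maximizer. Both are controlled by Jacobians at the same point $x$, however irregular $g$ is.

**Theorem 1.** Let $g$ be convex and $s$-Lipschitz, and let $0<\tau\le4s^2$. There are smooth, convex, $s$-Lipschitz functions $\Psi_1,\Psi_2$ with the following properties.

a) For every $x$, we have $Z_\tau(x)\le\det(\mathbb I+\nabla^2\Psi_1(x))$. Moreover, $\|\nabla^2\Psi_1\|\le25s^2/\tau$, and $\nabla^2\Psi_1$ is Lipschitz with constant $10^3s^3/\tau^2$.

b) For every $x$ and every $a\ge1$, we have $a^{k_\tau(x)}\le\det(\mathbb I+a\nabla^2\Psi_2(x))$.

Because these bounds are pointwise, they need no regularity of $P_0$. Proposition 1 and Theorem 1 are proved in Section 5.1.

### 2.4. Log-concave reference distributions.

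For a log-concave density $p$, let $\Lambda=\int\|\nabla p\|$ be its total variation, including any jump at the boundary of its support. It is always finite. It is at most $\sqrt d$ for the standard Gaussian and equals $2d$ for the unit cube.

**Theorem 2.** Suppose that $P_0$ has a log-concave density.

a) For $a\ge1$, we have $\log\mathcal V(a\sqrt\delta)\le7a\,\mathcal E(\delta)$. In particular, $\mathcal J_\delta(\eta)\le7\mathcal E(\delta)+\log(1/\eta)$.

b) For $\eta\le c/(1+d\Lambda^2\delta)$, we have $\mathcal J_\delta(\eta)\ge c\,\mathcal E(\delta)-C$.

The proof is in Section 5.4.

## 3. Algorithmic implications of volume expansion.

### 3.1. The inner search.

A call at $x+z$ returns some $v_z\in\partial g(x+z)$. The subgradient inequality turns it into a paraboloid lying below $F_x$:

$$F_x(w)\ge H_z-\tfrac12\|w-v_z\|^2,\qquad H_z:=F_x(z)+\tfrac12\|z-v_z\|^2 .\tag{5}$$

Let $\hat F$ be the maximum of the paraboloids found so far, and let $\hat H$ be the largest of their heights $H_z$. The search has parameters $m\in\mathbb N$, $\alpha\in(0,1/2]$ and $k,\bar Z\ge1$. Set

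$$\tau_j=s^22^{-j},\qquad N=4e^{32k}\log(m/\alpha),\qquad Q=mNe^{16k}\bar Z .$$

1. Call the oracle with $z=0$.
2. In round $j=1,\dots,m$, draw a Poisson process of points $z$ with intensity $N(2\pi\tau_j)^{-d/2}e^{(\hat F(z)-\hat H)/\tau_j}$. If the number of points drawn in all rounds so far exceeds $Q/\alpha$, go to step 3. Otherwise call the oracle at each new $x+z$, and then update $\hat F$ and $\hat H$.
3. Return $\hat w=v_z$ for a call with $H_z=\hat H$.

The process in step 2 is obtained by thinning. Each stored paraboloid proposes a Poisson number of points from $N(v_z,\tau_j\mathbb I)$, with mean $Ne^{(H_z-\hat H)/\tau_j}$. It keeps those at which it is the first paraboloid attaining $\hat F$. The expected number of real arithmetic operations and random draws is thus polynomial in $d$ and $Q/\alpha$.

**Proposition 2.** Suppose there is a set $A$ with $P_0(A)\ge1-\alpha$ such that, for $j=1,\dots,m$,

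$$k_{4\tau_j}\le k\ \text{ on }A,\qquad E[Z_{\tau_j}(X)\mathbf 1_A(X)]\le\bar Z .$$

Then the search at $X\sim P_0$ makes at most $1+3Q$ calls in expectation. Its output satisfies $\|\hat w\|\le s$ and

$$E[\Phi(X)-F_X(\hat w)]\le(8k2^{-m}+6\alpha)s^2 .$$

### 3.2. The iterative scheme and its rate of convergence.

Given $\theta_i=(\beta_i,\lambda_i)$, draw a fresh sample $X_i$ and obtain $w_i$ from the inner search. Put

$$G_i=\big(\nabla_\beta\ell(\beta_i,X_i+w_i),\ (\delta-\|w_i\|^2)/\sqrt\delta\big).$$

Move along $-G_i$, with step size $D/(M\sqrt n)$ in $\beta$ and $L/(2\chi^2\sqrt{\delta n})$ in $\lambda$. Then project onto $B\times[L/(2\chi),L/2]$. After $n$ iterations, return the average $\bar\beta$ of the $\beta_i$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Let $S=DM+\chi^2L\sqrt\delta$, let $0<\varepsilon\le S$, and take $n=\lceil4S^2/\varepsilon^2\rceil$ samples. The search parameters can be chosen so that $E[R(\bar\beta)]-\min_BR\le\varepsilon$, with either of the following bounds on the expected number of oracle calls.

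a) For every $P_0$, with $\eta=c\,(\varepsilon/(dS))^2$,

$$C\,(S/\varepsilon)^2\log^2(2dS/\varepsilon)\,\exp\big(49\chi\,\mathcal J_\delta(\eta)\big).$$

b) For every $\gamma\in(0,1]$, with $a_\gamma=e^{96/\gamma}$ and $C_\gamma$ depending only on $\gamma$,

$$C_\gamma\,(S/\varepsilon)^{2+\gamma}\,\mathcal V(a_\gamma\chi\sqrt\delta)^{1+\gamma}.$$

In both parts, any known upper bound may replace $\mathcal J_\delta$ or $\mathcal V$. Proposition 2 and Theorem 3 are proved in Section 5.2.

For comparison, non-robust stochastic gradient descent uses $O((DM/\varepsilon)^2)$ calls [16]. For log-concave $P_0$, part b) and Theorem 2a) give $C_\gamma(S/\varepsilon)^{2+\gamma}e^{C_\gamma\chi\mathcal E(\delta)}$ calls, with no other dependence on $d$.

### 3.3. A matching lower bound.

Call an instance *standard* if it satisfies Assumptions 1 and 2 with $\chi=6$ and $DM\le4L(\sigma+\sqrt\delta)$. Consider randomized algorithms that know $P_0$, $\delta$, $B$ and these constants, and may compute without limit. Require that on every standard instance they return an $\epsilon L\sqrt\delta$-optimal decision with probability at least $2/3$. Let $\mathcal Q(\epsilon)$ be one plus the infimum of their worst-case expected numbers of calls.

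**Theorem 4.** For every $P_0$, $\delta$ and $\eta$ with $\mathcal J_\delta(\eta)\ge C$, and every $\epsilon\le c(\eta/\bar d)^{21}$,

$$\mathcal Q(\epsilon)\ge c\,(\eta/\bar d)^{21}\exp\big(\mathcal J_\delta(\eta)/64\big).$$

The proof, in Section 5.3, uses a scalar decision variable. Standard instances have $S\le C\bar dL\sqrt\delta$. Theorems 2–4 and Markov's inequality therefore give the characterization announced in the Introduction.

**Corollary 1.**

a) Let $P_0$ have finite variance, let $\epsilon\le1/2$, and put $\epsilon'=(\epsilon/\bar d)^C$. Then

$$\log\mathcal Q(\epsilon)\le C\mathcal J_\delta(\epsilon')+C\log(\bar d/\epsilon),\qquad \mathcal J_\delta(\epsilon)\le C\log\mathcal Q(\epsilon')+C\log(\bar d/\epsilon).$$

In particular, a family of pairs $(P_0,\delta)$ has complexity polynomial in $\bar d/\epsilon$ if and only if $\mathcal J_\delta(\eta)=O(\log(\bar d/\eta))$, uniformly over the family and over $\eta\le1/2$.

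b) If $P_0$ has a log-concave density and $\epsilon\le(2\bar d+\Lambda\sqrt\delta)^{-C}$, then

$$c\,\mathcal E(\delta)-C\log(1/\epsilon)\le\log\mathcal Q(\epsilon)\le C\,\mathcal E(\delta)+C\log(1/\epsilon).$$

## 4. Examples.

**Empirical distributions.** Suppose $P_0$ has an atom of mass at least $\eta$ at $x_0$. The function $\Psi(x)=\|x-x_0\|^2/(2\eta)$ gives $\mathcal J_\delta(\eta)=d\log(1+1/\eta)$. This is the largest possible value, and it is attained at every radius.

**Independent coordinates.** Suppose the coordinates of $X$ are independent, with arbitrary densities bounded by $\bar p$. Expand $\det(\mathbb I+\nabla^2\Psi)$ as the sum of the principal minors of $\nabla^2\Psi$. A minor of order $j$ is the Jacobian of a partial gradient of $\Psi$. By convexity, that partial gradient is injective where the minor is positive. Changing variables in the $j$ coordinates gives

$$\mathcal V(r)\le\sum_{j=0}^d\binom dj|\mathbb B^j|(\bar pr)^j\le\sum_{j\ge0}\frac{(C\bar prd)^j}{(j!)^{3/2}}\le\exp\big(C(\bar prd)^{2/3}\big).\tag{6}$$

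For the uniform law on a cube of side $1/\bar p$, the first sum is the parallel volume $\mathcal W_p(r)$ of Section 5.4. Keep one term with $j$ of order $(\bar prd)^{2/3}$ and apply (14). This shows that $\mathcal E(\delta)$ has order $(\bar p^2d^2\delta)^{1/3}$ when $C/d^2\le\bar p^2\delta\le d$. So the exponent in (6) is sharp.

**Gaussian distributions.** For $P_0=N(0,\mathbb I)$, every law in $\mathcal U_\delta(P_0)$ has second moment at most $(\sqrt d+\sqrt\delta)^2$. A dilation of $P_0$ therefore maximizes entropy, and $\mathcal E(\delta)=d\log(1+\sqrt{\delta/d})$.

The table compares three references with identity covariance, at $\delta=1$ and with $\epsilon$ a sufficiently small fixed inverse power of $d$.

| Reference distribution | Order of $\log\mathcal Q(\epsilon)$ |
|---|---|
| Gaussian | $d^{1/2}$ |
| Uniform on a cube | $d^{2/3}$ |
| Empirical, with polynomially many points | $d\log d$ |

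**Entropy is not enough without log-concavity.** Split $[0,1]$ into $2d^2$ equal intervals. Let the coordinates be independent and uniform on the union of every other interval, and take $\delta=d^{-2}$. The uniform law on the cube belongs to $\mathcal U_\delta(P_0)$, so $\mathcal E(\delta)\ge d\log2$. Yet (6) and Theorem 3b) give a complexity with no exponential dependence on $d$.

## 5. Proofs of main results.

### 5.1. Proofs of the results on duality and near-optimal displacements.

We first record some facts about (3). Taking $z=w_*$ and $w=v_z$ in (5) shows that $\partial g(y_*)=\{w_*\}$. Hence $\|w_*\|\le s$.

The function $\Phi$ is a supremum of convex $s$-Lipschitz functions, so it is convex and $s$-Lipschitz. Also,

$$\Phi(x')\ge g(x'+w_*)-\tfrac12\|w_*\|^2\ge\Phi(x)+w_*^T(x'-x),$$

so $w_*\in\partial\Phi(x)$. For $v\in\partial g(x)$, we have $g(x)+\frac12\|v\|^2\le\Phi(x)\le g(x)+\frac12\|w_*\|^2$. Therefore

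$$\|v\|\le\|w_*\|.\tag{7}$$

The envelope $\bar g$ is convex and $s$-Lipschitz, and its gradient is $1$-Lipschitz. By definition, $g(y)\le\bar g(y)\le\Phi(x)+\frac12\|y-x\|^2$, with equality throughout at $y=y_*$. Consequently,

$$0\le g(y_*+u)-g(y_*)-w_*^Tu\le\psi_x(u)\le\tfrac12\|u\|^2 .\tag{8}$$

From (8) and Jensen's inequality,

$$(2\pi\tau)^{-d/2}\int e^{(F_x(w)-\Phi(x))/\tau}dw\le Z_\tau(x),\qquad k_\tau(x)\le\min\{d/2,\ \log Z_\tau(x)\}.\tag{9}$$

**Proof of Proposition 1.** By the strong duality theorem of [4], $R(\beta)$ is the infimum of $E[\ell_{rob}(\beta,\lambda;X)]$ over $\lambda\ge0$. At any $\lambda>0$, this convex function has the subgradient $(\delta-E\|w_*\|^2)/\sqrt\delta$. By (7) and Assumption 2,

$$t^2L^2/\chi^2\le E\|w_*\|^2\le t^2L^2 .$$

So the subgradient is nonpositive at $\lambda=L/(2\chi)$ and nonnegative at $\lambda=L/2$. ∎

**Proof of Theorem 1.** a) Put $\Psi_1(x)=\tau\log E\,e^{\bar g(x+U_\tau)/\tau}$. It is $s$-Lipschitz, and it is convex by Hölder's inequality. Let $Y$ have density proportional to $\exp\{(\bar g(y)-\frac12\|y-x\|^2)/\tau\}$. Differentiating under the integral gives

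$$\mathbb I+\nabla^2\Psi_1(x)=\operatorname{Cov}(Y)/\tau,$$

and shows that $\nabla^3\Psi_1(x)$ is $\tau^{-2}$ times the third central moment tensor of $Y$.

Let $e$ be a unit vector and $\xi=e^T(Y-x)$. Integration by parts yields

$$E\xi^4=3\tau E\xi^2+E[\xi^3e^T\nabla\bar g(Y)].$$

Hence $(E\xi^4)^{1/4}\le s+\sqrt{3\tau}\le5s$. Hölder's inequality now gives both derivative bounds.

For the determinant bound, we estimate the entropy of $Y$ from below. Write $Z=Z_\tau(x)$ and $V(u)=\frac12\|u\|^2-\psi_x(u)$. Then $Y-y_*$ has density $(2\pi\tau)^{-d/2}e^{-V/\tau}/Z$.

Let $\phi(z)=\Phi(x+z)-\Phi(x)-w_*^Tz$. Expanding the square shows that $\psi_x$ is the Moreau envelope of $\phi$. Moreau's identity therefore gives

$$V(u)=\min_v\{\phi^*(v)+\tfrac12\|u-v\|^2\}.$$

The conjugate $\phi^*$ is nonnegative, vanishes at $0$, and has bounded domain. For $a>0$, define

$$\tilde Z(a)=(2\pi\tau)^{-d/2}\int\exp\Big(-\frac1\tau\min_v\big\{a\phi^*(v/a)+\tfrac12\|u-v\|^2\big\}\Big)du .$$

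The minimum is jointly convex in $(u,a)$. Marginals of log-concave functions are log-concave (Prékopa's theorem, see [7]), so $\log\tilde Z$ is concave. The choice $v=0$ shows that it is nonnegative. Hence $\tilde Z(a)\le\tilde Z(1)^a=Z^a$ for $a\ge1$.

For such $a$, the quantity $a^2V(u/a)$ is at least the minimum appearing in $\tilde Z(a)$. Rescaling $u$ gives

$$E\,e^{-(a^2-1)V(Y-y_*)/\tau}\le a^{-d}Z^{a-1}.$$

Apply Jensen's inequality, take logarithms, and let $a\downarrow1$. The result is $E\,V(Y-y_*)/\tau\ge\frac12(d-\log Z)$. Thus

$$h(Y)=\frac{E\,V(Y-y_*)}{\tau}+\log Z+\frac d2\log(2\pi\tau)\ \ge\ \frac d2\log(2\pi e\tau)+\frac12\log Z .$$

Gaussians maximize entropy for a given covariance, so $h(Y)\le\frac12\log\det(2\pi e\operatorname{Cov}Y)$. It follows that $Z\le\det(\operatorname{Cov}(Y)/\tau)$.

b) Let $\bar g_\tau=\bar g*\varphi_\tau$. Its Hessian satisfies $0\preceq\nabla^2\bar g_\tau\prec\mathbb I$. The upper bound is strict because a Lipschitz function cannot have a directional second derivative equal to one almost everywhere. Put

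$$\Psi_2(x)=\max_y\{\bar g_\tau(y)-\tfrac12\|y-x\|^2\}.$$

Like $\Phi$, this function is convex and $s$-Lipschitz. By the implicit function theorem it is smooth, and $\mathbb I+\nabla^2\Psi_2(x)=(\mathbb I-\nabla^2\bar g_\tau(y))^{-1}$ at the unique maximizer $y$.

Testing the maximum at $y_*$ gives $\Psi_2(x)\ge\Phi(x)+\tau k_\tau(x)$. On the other hand, convexity and Gaussian integration by parts give

$$\Psi_2(x)-\Phi(x)\le\bar g_\tau(y)-\bar g(y)\le E[U_\tau^T\nabla\bar g(y+U_\tau)]=\tau\operatorname{tr}\nabla^2\bar g_\tau(y).$$

So the eigenvalues $\mu_i\in[0,1)$ of $\nabla^2\bar g_\tau(y)$ sum to at least $k_\tau(x)$. The claim follows by multiplying the inequalities

$$1+\frac{a\mu_i}{1-\mu_i}\ge1+(a-1)\mu_i\ge a^{\mu_i}.\qquad∎$$

### 5.2. Proofs of the results on rates of convergence.

**Proof of Proposition 2.** First run the search without the cap $Q/\alpha$. Let $\Delta_j=\Phi(x)-\hat F(w_*)$ after round $j$. By (5), the output at that stage satisfies $F_x(\hat w)\ge\hat H\ge\Phi(x)-\Delta_j$. Also $\Delta_0\le2s^2\le8k\tau_0$.

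Call round $j$ *prepared* if $x\in A$ and $\Delta_{j-1}\le8k\tau_{j-1}=16k\tau_j$. Consider a prepared round, and write $\tau=\tau_j$.

*Cost.* We have $\hat F\le F_x$ and $\hat H\ge\Phi(x)-16k\tau$. By (9), the expected number of points in the round is at most $Ne^{16k}Z_\tau(x)$.

*Progress.* A call with $z=w_*+u$ gives a paraboloid whose gap below $F_x$ at $w_*$ is

$$g(y_*)-g(y_*+u)+v_z^Tu\ \le\ g(y_*)-2g(y_*+u)+g(y_*+2u)\ \le\ \psi_x(2u),$$

where the last step uses (8). Since $E\psi_x(2U_\tau)=4\tau k_{4\tau}(x)\le4k\tau$, the set

$$\mathcal G=\{w_*+u:\ \psi_x(2u)\le8k\tau\}$$

has probability at least $1/2$ under $N(w_*,\tau\mathbb I)$. By the Cauchy–Schwarz inequality, its probability under $N(v,\tau\mathbb I)$ is at least $\frac14e^{-\|v-w_*\|^2/\tau}$.

Some stored paraboloid has $\Phi(x)-H_z+\frac12\|v_z-w_*\|^2\le16k\tau$. As $\hat H\le\Phi(x)$, the intensity assigns to $\mathcal G$ a mass of at least $\frac14Ne^{-32k}=\log(m/\alpha)$. So $\Delta_j\le8k\tau_j$, except with conditional probability $\alpha/m$.

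*Conclusion.* With probability at least $1-2\alpha$, all rounds are prepared and $\Delta_m\le8k\tau_m$. The total number of points in prepared rounds has mean at most $Q$. It therefore exceeds $Q/\alpha$ with probability at most $\alpha$.

The capped search thus has error at most $8k\tau_m$ with probability at least $1-3\alpha$, and error at most $2s^2$ always. Its expected number of calls is at most $1+Q+2\alpha\cdot Q/\alpha$. Finally, $\hat w$ is a subgradient of $g$, so $\|\hat w\|\le s$. ∎

**Proof of Theorem 3.** Set $\alpha=\varepsilon/(28S)$. We choose parameters for which Proposition 2 applies to every convex $s$-Lipschitz $g$, with $k2^{-m}\le\alpha$.

For a), take $m=\lceil\log_2(d/\alpha)\rceil$ and $\eta=10^{-3}(\alpha/2d)^2$. For each $\tau_j$ with $-1\le j\le m$, the function $\Psi_1/\chi$ from Theorem 1 is $\eta$-regular and $\sqrt\delta$-Lipschitz. Also,

$$\log Z_{\tau_j}\le\log\det(\mathbb I+\nabla^2\Psi_1)\le\chi\log\det(\mathbb I+\nabla^2\Psi_1/\chi).$$

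By the definition of the index, $\log Z_{\tau_j}(X)\le\chi\mathcal J_\delta(\eta)$ for all these $j$, outside an event of probability at most $(m+2)\eta\le\alpha$. By (9), we may take

$$\bar Z=e^{\chi\mathcal J_\delta(\eta)},\qquad k=\min\{d,\ 1+\chi\mathcal J_\delta(\eta)\}.$$

Then $Q\le Cm\log(m/\alpha)\,e^{49\chi\mathcal J_\delta(\eta)}$.

For b), we may assume that $\bar Z:=\mathcal V(a_\gamma s)$ is finite. Theorem 1 gives $E\,Z_\tau(X)\le\bar Z$ and $E\,a_\gamma^{k_\tau(X)}\le\bar Z$. Take

$$m=\lceil4\log_2(\bar Z/\alpha)\rceil,\qquad k=\max\Big\{1,\ \frac{\log(m\bar Z/\alpha)}{\log a_\gamma}\Big\}.$$

Markov's inequality and a union bound supply the set $A$. We have $k\le m$, so $k2^{-m}\le2^{-m/4}\le\alpha$. Also $e^{48k}\le C(m\bar Z/\alpha)^{\gamma/2}$, so $Q\le C_\gamma\bar Z^{1+\gamma}\alpha^{-\gamma}$.

In either case, let $e_i$ be the suboptimality of $w_i$ in the supremum defining $\ell_{rob}(\theta_i;X_i)$. The sample $X_i$ is independent of $\theta_i$, and $t\ge\sqrt\delta/L$. Hence

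$$E\,e_i\le14\alpha s^2L/\sqrt\delta\le\varepsilon/2 .$$

Holding $w_i$ fixed gives a convex minorant of $\ell_{rob}(\cdot\,;X_i)$ with subgradient $G_i$ at $\theta_i$. So every feasible $\theta$ satisfies

$$\ell_{rob}(\theta_i;X_i)-\ell_{rob}(\theta;X_i)\le G_i^T(\theta_i-\theta)+e_i .$$

The two blocks of $G_i$ have second moments at most $M^2$ and $\chi^4\delta$. Telescoping the squared distance to $\theta$ in each block, as in [16], gives $E\sum_{i\le n}G_i^T(\theta_i-\theta)\le S\sqrt n$. By convexity and Proposition 1,

$$E[R(\bar\beta)]-\min_BR\le S/\sqrt n+\varepsilon/2\le\varepsilon .$$

The expected number of calls is at most $n(2+3Q)$. ∎

### 5.3. Proof of the lower bound.

The quantities $\mathcal J_\delta$, $\bar d$ and $\mathcal Q$ are unchanged by translating $x$, or by rescaling $x$ and $\sqrt\delta$ together. We therefore assume that $EX=0$ and $\delta=16$.

For a nonzero finite measure $\nu$ on $\mathbb B^d$ and $\tau>0$, let $\nu_x$ be the probability measure proportional to $e^{v^Tx/\tau}\nu(dv)$. Define

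$$K(x):=\Big(\sup_w\int e^{-\|v-w\|^2/(2\tau)}\nu_x(dv)\Big)^{-1}.$$

The first lemma shows that a large $K(X)$ forces many calls. The second produces a large $K(X)$ from a large Jacobian.

**Lemma 1.** Suppose $\tau\le1$ and $P_0(K(X)\ge K_0)\ge q$, where $K_0\ge100$ and $q>0$. Then $\mathcal Q(\epsilon)\ge c\,q\tau K_0$ for all $\epsilon\le c\,q\tau$.

**Proof.** *Step 1: hidden affine pieces.* Let $\rho=10/K_0$. Let $\Pi=\{(v_i,r_i)\}$ be a Poisson process on $\mathbb B^d\times\mathbb R$ with intensity $\rho\,\nu(dv)\,\tau^{-1}e^{-r/\tau}dr$. Define

$$g_0(y)=\tau\log\int e^{(v^Ty-\|v\|^2/2)/\tau}\nu(dv),\qquad a_i(y)=v_i^Ty-\tfrac12\|v_i\|^2+r_i,$$

and put $g_1=\max\{g_0,\sup_ia_i\}$. Both $g_0$ and $g_1$ are convex and $1$-Lipschitz. Almost surely, only finitely many pieces reach $g_0$ on any bounded set.

Call $y$ *exposed* if $a_i(y)\ge g_0(y)$ for some $i$. For each fixed $y$, the number of such $i$ is Poisson with mean exactly $\rho$. If $y$ is not exposed, then $g_1=g_0$ in a neighborhood of $y$.

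*Step 2: the pieces help the adversary.* Let $\Phi_0,\Phi_1$ be the values (3) for $g_0,g_1$. Completing squares gives

$$\Phi_1(x)\ge v_i^Tx+r_i,\qquad \Phi_0(x)=\tau\log\int e^{v^Tx/\tau}\nu(dv)-\tau\log K(x).$$

The number of $i$ with $v_i^Tx+r_i\ge\Phi_0(x)+\tau$ is therefore Poisson with mean $\rho K(x)/e$. If $K(x)\ge K_0$, this number is zero with probability less than $0.03$.

Put $\Gamma=q\tau/2$, and note that $\Phi_1\ge\Phi_0$ everywhere. By Fubini's theorem and Markov's inequality, with probability at least $0.94-\rho\ge0.8$ over $\Pi$,

$$E\,\Phi_1(X)\ge E\,\Phi_0(X)+\Gamma\quad\text{and}\quad g_1(0)=g_0(0).\tag{10}$$

*Step 3: matching the transport budget.* Fix a unit vector $e$. For $b\in[3,5]$ and $j\in\{0,1\}$, put

$$g_{j,b}(y)=g_j(y-be)+b\,e^Ty-b^2/2 .$$

Problem (3) for $g_{j,b}$ has value $\Phi_j(x)+b\,e^Tx$ and maximizer $w_*+be$, where $w_*$ is the maximizer for $g_j$. Let $R_{j,b}$ be the worst-case expectation of $g_{j,b}$. Weak duality gives

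$$R_{j,b}\le8+E\,\Phi_j(X),$$

with equality if $E\|w_*+be\|^2=16$. Since $\|w_*\|\le1$, that condition holds for some $b\in[3,5]$.

Every law in $\mathcal U_{16}(P_0)$ has a mean of norm at most $4$, so $R_{1,b}$ is $10$-Lipschitz in $b$. Fix a grid in $[3,5]$ with mesh at most $\Gamma/40$ and at most $82/\Gamma$ points. Put $R_0=8+E\,\Phi_0(X)$. Then $R_{0,b}\le R_0$ for all $b$. On the event (10), some grid point $b(\Pi)$ satisfies $R_{1,b(\Pi)}\ge R_0+3\Gamma/4$.

*Step 4: decision problems.* Let $B=[1,2]$ and

$$\ell_{j,b}(\beta,y)=\beta\,\big(g_{j,b}(y)-R_0-\Gamma/2\big).$$

All subgradients in $y$ have norm in $[2,12]$, so we may take $L=12$ and $\chi=6$. For $j=0$, and for $j=1$ on the event (10), we have $|\partial_\beta\ell_{j,b}|\le6\|y\|+\sigma+28$. So $M=7\sigma+172$ is admissible, and these instances are standard.

Suppose the permitted error $48\epsilon$ is less than $\Gamma/8$. A correct output must then exceed $3/2$ for $\ell_{0,b}$, and must be less than $3/2$ for $\ell_{1,b(\Pi)}$.

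Take an algorithm that makes at most $n$ calls in expectation on each standard instance. Run it on all the instances above with one random seed, independent of $\Pi$. Its queries on the losses $\ell_{0,b}$ are independent of $\Pi$. So, except with probability $82n\rho/\Gamma$, none of these runs queries a point $y$ with $y-be$ exposed. In that case the runs on $\ell_{0,b}$ and $\ell_{1,b}$ agree for every grid point $b$.

For each $\Pi$ satisfying (10), however, correctness forces the two runs at $b(\Pi)$ to differ with probability at least $1/3$. Hence $82n\rho/\Gamma\ge0.8/3$, which proves the lemma. ∎

**Lemma 2.** Let $T\ge\max\{d,4\}$. Suppose that $T^{-1}\mathbb I\preceq\nabla^2\Psi\preceq T\mathbb I$ and that $\nabla^2\Psi$ is $T$-Lipschitz. Take $\tau=T^{-20}$ and $\nu(dv)=e^{-\Psi^*(v)/\tau}dv$ on $\mathbb B^d$. Then, whenever $\|\nabla\Psi(x)\|\le1/2$,

$$K(x)\ge\tfrac1{21}\det\big(\mathbb I+\nabla^2\Psi(x)\big)^{1/2}.$$

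The proof is in the Appendix.

**Proof of Theorem 4.** Write $\mathcal J=\mathcal J_\delta(\eta)$. Choose an $\eta$-regular $\Psi_0$ satisfying the inequality in the definition of the index with $k=\mathcal J/2$. Intersect the event in that definition with $\{\|X\|\le\sigma\sqrt{2/\eta}\}$. The resulting event $A$ has probability at least $\eta/2$.

Put $T=32\bar d/\eta$ and $\Psi(x)=\Psi_0(x)/16+\|x\|^2/(2T)$. This function satisfies the hypotheses of Lemma 2. Since $\sigma\le4\bar d$, on $A$ we have

$$\|\nabla\Psi\|\le\tfrac12,\qquad\log\det(\mathbb I+\nabla^2\Psi)\ge\mathcal J/32 .$$

Now apply Lemma 1 with $q=\eta/2$, $\tau=T^{-20}$ and $K_0=e^{\mathcal J/64}/21$. ∎

### 5.4. Proof of the entropy formula.

For an upper semicontinuous log-concave density $p$, define the parallel volume

$$\mathcal W_p(r)=\int\sup_{\|w\|\le r}p(y-w)\,dy=\int_0^\infty\big|\{p\ge t\}+r\mathbb B^d\big|\,dt .$$

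It is a polynomial in $r$ (see [6]) with $\mathcal W_p(0)=1$. The coarea formula gives $\mathcal W_p'(0)=\int\|\nabla p\|$, and Prékopa's theorem shows that $\mathcal W_p$ is log-concave. Hence

$$\log\mathcal W_p(r)\le r\int\|\nabla p\|,\qquad \log\mathcal W_p(ar)\le a\log\mathcal W_p(r)\quad(a\ge1).\tag{11}$$

We need to know that densities which overlap have comparable parallel volumes. The next lemma is proved in the Appendix.

**Lemma 3.** For log-concave densities $p$ and $\tilde p$, we have $\big(\int\sqrt{p\tilde p}\big)^2\,\mathcal W_p(r)\le\mathcal W_{\tilde p}(4r)$.

Let $p$ be the density of $P_0$. Let $G\sim N(0,\mathbb I)$ be independent of $X$, and write $p_u=p*\varphi_u=e^{-V_u}$. We use three standard facts about the heat flow (see, for example, [17]). The Fisher information

$$I_u=E\|\nabla V_u(X+\sqrt uG)\|^2=E\operatorname{tr}\nabla^2V_u(X+\sqrt uG)$$

is nonincreasing in $u$. The entropy gain $\mathcal H(\kappa):=h(p_\kappa)-h(p)$ equals $\frac12\int_0^\kappa I_u\,du$. The 2-Wasserstein distance from $p$ to $p_\kappa$ is at most $\frac12\int_0^\kappa\sqrt{I_u}\,du$.

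We also need

$$0\preceq\nabla^2V_u\preceq\mathbb I/u,\qquad\|\nabla^3V_u\|\le Cu^{-3/2}.\tag{12}$$

Convexity of $V_u$ is Prékopa's theorem. For the other bounds, condition on $X+\sqrt uG=y$, and let $\xi$ be the centered version of $e^TX$, where $\|e\|=1$. Then

$$\partial_e^2V_u(y)=1/u-E\xi^2/u^2,\qquad\partial_e^3V_u(y)=-E\xi^3/u^3 .$$

The conditional law is $1/u$-strongly log-concave, so it satisfies the Poincaré inequality with constant $u$ [7]. Thus $E\xi^2\le u$ and $\operatorname{Var}(\xi^2)\le4u^2$, which give $|E\xi^3|\le2u^{3/2}$. Polarization completes (12).

**Proof of Theorem 2.** Fix $r>0$ and put $\omega=\log\mathcal W_p(r)$. The function $\kappa\mathcal H(\kappa)$ increases continuously from $0$ to $\infty$. Choose $\kappa$ with $\kappa\mathcal H(\kappa)=r^2$.

*Step 1: parallel volume is controlled by entropy.* By Jensen's inequality,

$$E\log\Big(\int\sqrt{p(x)\,p_\kappa(x+\sqrt\kappa G)}\,dx\Big)^2\ge E\log\frac{p_\kappa(X+\sqrt\kappa G)}{p(X)}=-\mathcal H(\kappa).$$

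Apply Lemma 3 to a suitable translate of $p_\kappa$. Using (11) and $\kappa I_\kappa\le2\mathcal H(\kappa)$, we obtain

$$\omega\le\mathcal H(\kappa)+4r\sqrt{I_\kappa}\le(1+4\sqrt2)\,\mathcal H(\kappa)\le7\mathcal H(\kappa).$$

By the Cauchy–Schwarz inequality, the distance from $p$ to $p_\kappa$ is at most $\sqrt{\kappa\mathcal H(\kappa)/2}\le r$. So $\mathcal H(\kappa)\le\mathcal E(r^2)$.

*Step 2: entropy is controlled by parallel volume.* Put $\zeta=2\omega/r$ and $\hat p(y)=\sup_wp(y-w)e^{-\zeta\|w\|}$. By (11), $\mathcal W_p(t)\le e^{\omega(1+t/r)}$ for all $t\ge0$. Therefore

$$\int\hat p\le\int_0^\infty\mathcal W_p(t)\,\zeta e^{-\zeta t}dt\le2e^\omega .\tag{13}$$

If $E\|X'-X\|^2\le r^2$, nonnegativity of relative entropy gives

$$h(X')\le-E\log\hat p(X')+\log\int\hat p\le h(X)+\zeta r+\omega+\log2 .$$

Together with Step 1, this proves

$$\tfrac17\log\mathcal W_p(r)\le\mathcal E(r^2)\le3\log\mathcal W_p(r)+1\qquad(r>0).\tag{14}$$

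The change of variables $y=x+\nabla\Psi(x)$ shows that $\mathcal V\le\mathcal W_p$. Part a) now follows from (11), (14) and (4).

*Step 3: an expanding map.* For part b), take $r=c_1\sqrt\delta$, with a universal constant $c_1\in(0,1)$ fixed below. By (11) and (14),

$$\mathcal E(\delta)\le3\omega/c_1+1 .\tag{15}$$

We may therefore assume that $\omega\ge56$. Then $\mathcal H(\kappa)\ge8$ and $\kappa\le\delta$.

Put $u_0=1/(d\Lambda^2)$. By (11) and (14), $\mathcal H(u_0)\le\mathcal E(du_0)\le4$. In particular $u_0<\kappa$. Define the random convex function

$$\Psi_G(x)=\int_{u_0}^\kappa(\kappa/u)^{1/4}\,V_u(x+\sqrt uG)\,du .$$

By (12), its Hessian has norm at most $4(d\Lambda^2\delta)^{1/4}$ and Lipschitz constant at most $C(d\Lambda^2\delta)^{3/4}/\sqrt\delta$. So $\Psi_G$ is $\eta$-regular for the stated range of $\eta$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\big(E\|\nabla\Psi_G(X)\|^2\big)^{1/2}\le\int_0^\kappa(\kappa/u)^{1/4}\sqrt{I_u}\,du\le\sqrt{2\kappa\cdot2\mathcal H(\kappa)}=2r .\tag{16}$$

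Write $\Sigma_u=\nabla^2V_u(X+\sqrt uG)$ and $A_u=\mathbb I+\int_u^\kappa(\kappa/t)^{1/4}\Sigma_t\,dt$. By (12), $A_u\preceq4(\kappa/u)^{1/4}\mathbb I$. Hence the log-Jacobian $Y:=\log\det(\mathbb I+\nabla^2\Psi_G(X))=\log\det A_{u_0}$ satisfies

$$Y=\int_{u_0}^\kappa(\kappa/u)^{1/4}\operatorname{tr}(A_u^{-1}\Sigma_u)\,du\ \ge\ \frac14\int_{u_0}^\kappa\operatorname{tr}\Sigma_u\,du .$$

It follows that $EY\ge\frac12(\mathcal H(\kappa)-\mathcal H(u_0))\ge\frac14\mathcal H(\kappa)\ge\omega/28$.

*Step 4: the expansion occurs with constant probability.* We have $p(x)e^{-\zeta\|\nabla\Psi_G(x)\|}\le\hat p(x+\nabla\Psi_G(x))$. Change variables and apply (13). The variable $\xi=Y-\omega-\zeta\|\nabla\Psi_G(X)\|$ then satisfies $Ee^\xi\le2$, and so $E\xi_+^2\le4$. Since $Y\ge0$, (16) gives

$$(EY^2)^{1/2}\le\omega+4\omega+2\le6\omega .$$

By the Paley–Zygmund inequality, $P(Y\ge\omega/56)\ge2q$, where $q=1/(8\cdot168^2)$. Choose $c_1=\sqrt q/2$. Then (16) gives $P(\|\nabla\Psi_G(X)\|>\sqrt\delta)\le q$.

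Hence, for some fixed value of $G$, the inequalities $Y\ge\omega/56$ and $\|\nabla\Psi_G(X)\|\le\sqrt\delta$ hold together with $P_0$-probability at least $q$. We may assume $\eta\le q$, so $\mathcal J_\delta(\eta)\ge\omega/56$. Combining this with (15) proves b). ∎

## 6. Conclusions.

For convex Lipschitz losses, the oracle complexity of Wasserstein DRO is determined by the volume that the adversary can create around the reference distribution. The principle of [5], that robustness need not cost much more than stochastic gradient descent, extends to this whole class when the mean expansion is bounded. When the expansion index is large, no oracle algorithm can avoid the corresponding exponential cost.

The constants in our exponents are large, so the scheme establishes a complexity bound and is not proposed as a practical method. The lower bound concerns oracle access and leaves room for faster methods on explicitly described losses. The results also do not contain those of [5], which allow quadratic growth and state-dependent Mahalanobis costs and give a faster rate under strong convexity. Finding the corresponding index for such costs remains open.

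## References

[1] W. Azizian, F. Iutzeler, J. Malick. Regularization for Wasserstein distributionally robust optimization. *ESAIM Control Optim. Calc. Var.* 29, 2023.

[2] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[3] L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.* 79, 1947.

[4] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.

[5] J. Blanchet, K. Murthy, F. Zhang. Optimal transport based distributionally robust optimization: structural properties and iterative schemes. *Math. Oper. Res.* 47, 2022. arXiv:1810.02403.

[6] S. Bobkov, A. Colesanti, I. Fragalà. Quermassintegrals of quasi-concave functions and generalized Prékopa–Leindler inequalities. arXiv:1210.6364.

[7] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

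[8] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.

[9] G. Chen, S. Fattahi, S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

[10] M. Costa, T. Cover. On the similarity of the entropy power inequality and the Brunn–Minkowski inequality. *IEEE Trans. Inform. Theory* 30, 1984.

[11] L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.* 12, 1984.

[12] G. Hanasusanto, D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66, 2018.

[13] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[14] T. Le. Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization. arXiv:2506.04948.

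[15] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171, 2018.

[16] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 2009.

[17] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[18] T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c. programming. *Acta Math. Vietnam.* 22, 1997.

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[20] S. Shafiee, L. Aolaritei, F. Dörfler, D. Kuhn. New perspectives on regularization and computation in optimal transport-based distributionally robust optimization. arXiv:2303.03900.

[21] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

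[22] R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24, 1996.

[23] J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926.

## Appendix. Proofs of technical results.

**Proof of Lemma 2.** The Hessian of $\Psi^*$ is $[\nabla^2\Psi(\nabla\Psi^*)]^{-1}$. It lies between $T^{-1}\mathbb I$ and $T\mathbb I$, and it is $T^4$-Lipschitz.

Let $\Sigma=\nabla^2\Psi(x)$ and write $v=\nabla\Psi(x)+z$. On $\mathbb B^d$, the density of $\nu_x$ is proportional to $e^{-f(z)/\tau}$, where $f(z)=\Psi^*(v)-v^Tx+\Psi(x)$. Taylor's theorem gives

$$f(z)\ge\frac{\|z\|^2}{2T},\qquad\big|f(z)-\tfrac12z^T\Sigma^{-1}z\big|\le T^4\|z\|^3 .$$

On the ball $\|z\|\le T^2\sqrt\tau=T^{-8}$, the last error is at most $\tau$, and $v\in\mathbb B^d$. By Markov's inequality, this ball has probability at least $1/2$ under $N(0,\tau\Sigma)$. So the normalizing constant of $\nu_x$ is at least

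$$\frac1{2e}(2\pi\tau)^{d/2}(\det\Sigma)^{1/2}.$$

Put $b=(2\pi\tau)^{d/2}\det(\Sigma^{-1}+\mathbb I)^{-1/2}$. For any $w$, the integral of $e^{-f(z)/\tau-\|v-w\|^2/(2\tau)}$ over the same ball is at most $eb$. The integral over its complement is at most

$$\int_{\|z\|>T^2\sqrt\tau}e^{-\|z\|^2/(2T\tau)}dz\le e^{-T^3/4}(4\pi T\tau)^{d/2}\le e^{-T^3/4}(2T)^d\,b\le b .$$

Dividing gives $1/K(x)\le2e(e+1)\det(\mathbb I+\Sigma)^{-1/2}$, and $2e(e+1)<21$. ∎

**Proof of Lemma 3.** The argument is a functional form of Berwald's inequality [3]. For a subspace $F$ of dimension $j$ and $x\in F^\perp$, put

$$m_p(x)=\sup_{z\in F}p(x+z),\qquad n_p(x)=\Big(\int_F\sqrt{p(x+z)}\,dz\Big)^2 .$$

The formulas of Steiner and Kubota [19] state that every convex body $K$ satisfies

$$|K+r\mathbb B^d|=\sum_{j=0}^dc_{d,j}\,r^j\,E_F\big|\operatorname{proj}_{F^\perp}K\big|.$$

Here $F$ is a uniformly random subspace of dimension $j$, and the constants $c_{d,j}>0$ do not depend on $K$. Integrating over the level sets of $p$ gives

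$$\mathcal W_p(r)=\sum_{j=0}^dc_{d,j}\,r^j\,E_F\int_{F^\perp}m_p .\tag{17}$$

Fix $F$. For $x_1,x_2\in F^\perp$ and $z_1\in F$, log-concavity gives

$$\int_Fp\Big(\frac{x_1+x_2}2+z\Big)dz=2^{-j}\int_Fp\Big(\frac{(x_1+z_1)+(x_2+z)}2\Big)dz\ge2^{-j}\sqrt{p(x_1+z_1)\,n_p(x_2)} .$$

Take the supremum over $z_1$, and apply the Prékopa–Leindler inequality on $F^\perp$. Since $\int p=1$, this yields $\int m_p\cdot\int n_p\le4^j$.

The Cauchy–Schwarz inequality gives $(\int\sqrt{p\tilde p})^2\le\int m_{\tilde p}\cdot\int n_p$. Combining the two bounds,

$$\Big(\int\sqrt{p\tilde p}\Big)^2\int m_p\le4^j\int m_{\tilde p}.$$

Average over $F$ and sum over $j$ in (17). ∎
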